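\documentclass{llncs}

\usepackage{amsmath,amssymb}

\begin{document}

\title{Velocity-Dependent Equivalences and Symmetries of Herglotz Problems
with Two Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
We study invertible transformations of Herglotz's equation with two degrees of
freedom, and of general control systems with two inputs, that may depend on
derivatives of any finite order. The data are analytic, time is preserved
(symmetries may change it affinely), and all results are local at generic points.
We prove that any two equivalent controllable systems with two inputs can be joined
by adding and removing one state at a time, never exceeding the larger state
dimension by more than one. For a regular Herglotz equation that is not flat, we
deduce that every Lie group of symmetries of bounded order is a group of point
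symmetries of an equivalent Herglotz equation. We also obtain invariants that
separate ruled equations, and a non-flat equation with one-parameter symmetry
groups of arbitrarily high order.
\end{abstract}


\section{Introduction}

In the variational problem of Herglotz \cite{Herglotz}, the action is defined by a
differential equation:
\begin{equation}
\label{PH}
\tag{$P_H$}
\begin{gathered}
z(b)\longrightarrow \text{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\qquad x(a)=\alpha,\quad z(a)=\gamma .
\end{gathered}
\end{equation}
We call $\dot z=L$ the \emph{Herglotz equation}, and say that it is \emph{regular}
if $\det L_{\dot x\dot x}\neq0$. Santos, Martins and Torres \cite{SMT} read it as a
control system with state $(x,z)$ and control $\dot x$. In this way they extended
the Noether theorem of \cite{GG} to families of invertible transformations that act
on $z$ and depend on velocities. If $\xi$ generates such a family, the conserved
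quantity is
\begin{equation}
\label{noether}
e^{\int_t^bL_z\,d\theta}\,
\bigl[L_{\dot x}\cdot\xi x-\xi z+(L-L_{\dot x}\cdot\dot x)\,\xi t\bigr].
\end{equation}
Its conservation uses only that $(\xi x-\dot x\,\xi t,\ \xi z-L\,\xi t)$ solves the
linearized Herglotz equation, so $\xi$ could also depend on higher derivatives.
This raises two questions. Which invertible transformations depending on
derivatives exist between Herglotz equations? Do they give symmetries that differ
in an essential way from point symmetries?

The first question is the problem of dynamic, or absolute, equivalence
\cite{Cartan,FLMR}. Cartan \cite{Cartan} solved it for one control. For two or more
controls, the main result valid at all orders is Pomet's \cite{Pomet09}: equivalent
systems of the same dimension are statically equivalent, or else both have ruled
velocity sets. It extends a necessary condition for flatness due to Rouchon and
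Sluis \cite{Rouchon,Sluis93}, and it does not distinguish between two ruled
systems. For two controls, Stackpole \cite{Stackpole} analysed equivalences of
lowest order, and Clelland, Hu and Stackpole \cite{CHS} constrained the orders of
an equivalence and its inverse. Equivalence to a linear system has been studied
under restrictions on the order or on the form of the transformation
\cite{AP,GKS,NRL,Pomet97}.

We answer both questions for two degrees of freedom, with no restriction on the
order. We work with analytic data, locally and at generic points. Our
transformations concern the differential equation and not the endpoint conditions.
They preserve time, except that symmetries may change it affinely, in line with the
invariance condition of \cite{SMT}. The central result is a factorization theorem
for controllable systems with two controls and any number of states. Its strategy,
which is to connect two models by elementary steps and then lower the highest ones,
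is borrowed from birational geometry (see \cite{Corti}). The new point is that a
high portion of the chain that cannot be lowered forces the system to be flat.

In Section~\ref{sec:prelim} we set up models and chains. Section~\ref{sec:main}
contains the results. We factor every equivalence of a controllable two-input
system from which no control can be split off (Theorem~\ref{thm:factor}), and show
that one additional state suffices to connect any two equivalent controllable
two-input systems (Theorem~\ref{thm:one}). To a regular, ruled, non-flat Herglotz
equation we attach a parabolic equation, which is an invariant when it is not
fractional linear in the second derivative (Theorem~\ref{thm:pde}). For regular
non-flat Herglotz equations, Lie groups of symmetries of bounded order become point
symmetries after an equivalence (Theorem~\ref{thm:sym}), although in the given
variables their order can be arbitrarily high (Theorem~\ref{thm:ex}).
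Section~\ref{sec:conc} compares these results with earlier ones.


\section{Preliminaries}
\label{sec:prelim}

Consider a system
\begin{equation}
\label{sys}
\dot x=f(t,x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^2,\quad n\ge0 .
\end{equation}
Its jet space has coordinates $t,x,u,\dot u,\ddot u,\dots$ and total derivative
$D$. Functions are real analytic and depend on finitely many coordinates. We allow
finitely many restrictions to smaller nonempty connected open sets, starting from
any given one. This is the meaning of ``local at generic points''.

Linear algebra is over the meromorphic functions. Let $\Omega$ be the space of
$1$-forms modulo $dt$. Its dual $\mathcal V$ consists of the formal vector fields
that annihilate $t$. The field $D$ acts on $\Omega$ by Lie derivative and on
$\mathcal V$ by $\delta W=[D,W]$, which is a derivation of the bracket. We say that
$W$ \emph{preserves} a subspace $V\subset\mathcal V$ if $[W,V]\subset V$.

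\begin{definition}[Model and equivalence]
A model $R$ of \eqref{sys} is given by functions $y=(y_1,\dots,y_m)$ and
$v=(v_1,v_2)$ such that $t,y,v,\dot v,\dots$ are coordinates on the jet space and
$\dot y=g(t,y,v)$. We put
\[
|R|=m,\qquad R_0=\langle dy\rangle,\qquad
R_j=\langle dy,dv,\dots,dv^{(j-1)}\rangle ,
\]
and identify models having the same $R_0$ and $R_1$. The rank of $R$ is the rank of
$g_v$. For rank two, the images of $g(t,y,\cdot)$ are the velocity surfaces, and
$R$ is affine if they are pieces of planes. Two systems are equivalent if one
occurs as a model of the other. The order of the passage from $R$ to $S$ is the
least $q\ge0$ with $S_0\subset R_q$.
\end{definition}

Between Herglotz equations, order zero means a point transformation, and order one
means the dependence on velocities allowed in \cite{SMT}. For $j\ge0$ we have
\[
R_{j+2}=R_{j+1}+DR_{j+1},\qquad
R_j=\{\omega\in R_{j+1}: D\omega\in R_{j+1}\}.
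\]
In rank two also $R_1=R_0+DR_0$, so that any one $R_j$, with $j$ given, determines
$R$. Solving $(\delta W)v^{(i)}=D(Wv^{(i)})-Wv^{(i+1)}$ recursively shows that
\begin{equation}
\label{bij}
\delta:R_{j+1}^\perp\longrightarrow R_j^\perp\quad\text{is bijective for }j\ge0 .
\end{equation}
Put $G_{-1}(R)=R_0^\perp$ and $G_{i+1}=G_i+\delta G_i$. The numbers
$\dim G_i/G_{i-1}$ are nonincreasing, and the first is the rank. A model of rank
two is affine exactly when $[G_{-1},G_0]\subset G_0$. In that case
$\mathcal G=G_0/G_{-1}$ is its control distribution.

\begin{definition}[Controllable, flat and decomposable systems]
System \eqref{sys} is controllable if $\Omega$ has no nonzero finite-dimensional
$D$-invariant subspace. It is flat if on some open set it has a model without
states, and decomposable if on some open set it has a model of rank less than two.
\end{definition}

Flat systems are decomposable. We use controllability in its dual form: a
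$\delta$-invariant subspace of $\mathcal V$ containing some $R_j^\perp$ equals
$\mathcal V$.

\begin{definition}[Prolongation and chain]
We write $R\prec S$ if, after a change of controls in $R$, the model $S$ has states
$(y,v_1)$ and controls $(\dot v_1,v_2)$. Then $S$ is a prolongation of $R$, and $R$
is a reduction of $S$. A chain is a finite sequence of models in which each step is
an ascent $\prec$ or a descent $\succ$. Its weight is the sum of the numbers of
states of its members. A peak is a member $A$ occurring as $Q\prec A\succ Q'$.
\end{definition}

If $R\prec S$, then $R_j\subset S_j\subset R_{j+1}$, both with codimension one. A
prolongation of a model of rank two has rank two. The next lemma is a version of a
known fact about Cartan prolongations \cite{Sluis92}.

\begin{lemma}[Existence of chains]
\label{lem:chain}
Let $E\supset R_1$ be spanned by finitely many differentials, and put
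$E^{(j)}=E+DE+\dots+D^jE$. For large $j$ there is a model $M$ of rank two with
$M_0=E^{(j)}$. Any two models are joined by a chain.
\end{lemma}

\begin{proof}
The numbers $\dim E^{(j+1)}/E^{(j)}$ are nonincreasing. Since
$R_{j+1}\subset E^{(j)}\subset R_{j+c}$ for some $c$, they eventually equal two.
This gives the first assertion.

Given $R$ and $S$, choose $c,c'$ with $S_1\subset R_c\subset S_{c'}$. The spaces
$E_b=R_c+S_b$, $1\le b\le c'$, run from $R_c$ to $S_{c'}$ and satisfy
$E_b^{(j)}\subset E_{b+1}^{(j)}\subset E_b^{(j+1)}$. For large $j$ the $E_b^{(j)}$
therefore define models, each obtained from the preceding one by at most two
prolongations. The first is an iterated prolongation of $R$, and the last is one of
$S$. \qed
\end{proof}

\begin{lemma}[Reductions]
\label{lem:red}
Let $A$ be a model of rank two.
\begin{enumerate}
\item[(i)] If $A$ has a reduction, its velocity surfaces are cylinders. If it has
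two different reductions, it is affine. The reductions of an affine $A$ are its
quotients by the line fields in $\mathcal G$.
\item[(ii)] If $G_0(A)$ is involutive, there is a model $A^-$ with
$A^-_0=G_0(A)^\perp$ and $A^-_1=A_0$. Moreover, $A^-\prec Q$ whenever $Q\prec A$.
\item[(iii)] Let $A$ be affine with $G_0(A)$ not involutive, and let $Q\prec A$.
Then $Q$ has rank two, and the level curves of the added state rule its velocity
surfaces by nonparallel lines. If $Q$ has a reduction, then $Q$ is affine.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Q\prec A$, then $A$ reads $\dot y=g(t,y,w,v)$, $\dot w=v'$, with $g_v\ne0$. Its
velocity surfaces are cylinders with axis $\partial_w$. The axis determines $Q_0$,
and hence $Q_1=A_0+DQ_0$. A cylinder with two axes is a plane. Conversely,
straightening a line field in $\mathcal G$ gives the above form. This proves (i).

For (ii), take first integrals of $G_0(A)$ as states and two further states of $A$
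as controls. Then $A^-_0\subset Q_0\subset A^-_1$ and $Q_1=A^-_1+DQ_0$.

In (iii) we may take $g=F(t,y,w)+v\,e(t,y,w)$, with $e\wedge e_w\neq0$. This gives
the rank and the ruling. A cylinder containing a line not parallel to its axis is a
plane. \qed
\end{proof}

The following lemma is a small extension of the classical criterion for static
linearization \cite{JR}.

\begin{lemma}[Descent to a model without states]
\label{lem:desc}
Let $R$ be a model of a controllable system. Suppose that, for some $r\ge0$, the
spaces $G_i$ with $i<r$ are involutive, $[G_{r-1},G_r]\subset G_r$, and $G_r$ has
codimension at most one. Then a chain of descents leads from $R$ to a model without
states. In particular, this holds if $R$ is affine with three states.
\end{lemma}

\begin{proof}
If $G_0\ne G_{-1}$ is involutive, one or two descents, according to the rank, lead
to a model whose states are the first integrals of $G_0$. This shifts the sequence
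$G_i$ by one. By controllability, repeating this step either removes all states or
ends at an affine model with three states and $G_0$ not involutive. A reduction of
the latter has two states and rank two. Its $G_0$ is $\mathcal V$, and the step
applies once more. \qed
\end{proof}


\section{Main Results}
\label{sec:main}

Throughout this section the system is controllable.

\begin{definition}[Link, reduced chain, zigzag and ridge]
A link is a chain $Q\prec A\succ Q'$ in which $Q\neq Q'$, $A$ has rank two and
$G_0(A)$ is not involutive. A chain is reduced if no step is immediately undone and
every peak is the middle of a link. A zigzag is a reduced chain
\begin{equation}
\label{zig}
Q^0\prec A^1\succ Q^1\prec\dots\prec A^k\succ Q^k,\qquad k\ge1 .
\end{equation}
A ridge is a zigzag preceded by an ascent and followed by a descent.
\end{definition}

Suppose that a chain is not reduced and that all its peaks have rank two. Then its
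weight can be lowered without moving its ends: either cancel a step that is undone,
or replace a peak $A$ by $A^-$.

Our first aim is to show that only flat systems have ridges. In the next three
lemmas we fix a zigzag \eqref{zig} and put $m=|Q^0|$.

\begin{lemma}[Adapted frame]
\label{lem:frame}
There are $X_i,Y_i\in\mathcal V$, $i\in\mathbb Z$, with $\delta X_i=X_{i+1}$ and
$\delta Y_i=Y_{i+1}$, such that the spaces
\[
V_{a,b}=\Bigl\{\sum_{i\le a}\alpha_iX_i+\sum_{j\le b}\beta_jY_j\Bigr\}
\]
satisfy $(Q^s_j)^\perp=V_{-1-s-j,\,s-1-j}$ for $0\le s\le k$ and $j\ge0$. Moreover,
\begin{gather}
V_{-1-s,\,s-1}\ \text{is involutive}\qquad(0\le s\le k),\label{inv}\\
[X_{-s},Y_{s-1}]\notin V_{-s,\,s-1}\qquad(1\le s\le k),\label{noninv}
\end{gather}
and the passage from $Q^0$ to $Q^k$ has order exactly $k$.
\end{lemma}

\begin{proof}
All members of the zigzag have rank two, and $Q^{s-1}\ne Q^s$, $A^s\neq A^{s+1}$.
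Counting dimensions gives
\[
Q^{s-1}_j+Q^s_j=A^s_j=Q^{s-1}_{j+1}\cap Q^s_{j+1},\qquad
A^s_j+A^{s+1}_j=Q^s_{j+1}.
\]
Choose $X_{-1}\in(Q^0_0)^\perp\setminus(A^1_0)^\perp$ and
$Y_{k-1}\in(Q^k_0)^\perp\setminus(A^k_0)^\perp$. Define the fields of higher index
by $\delta$, and those of lower index by \eqref{bij} for $Q^0$ and $Q^k$
respectively. Any function is annihilated by all fields of sufficiently negative
index, so the infinite sums make sense. We claim that, for $1\le s\le k$ and
$j\ge0$,
\[
X_{-s-j}\in(Q^{s-1}_j)^\perp\setminus(A^s_j)^\perp,\qquad
Y_{s-1-j}\in(Q^s_j)^\perp\setminus(A^s_j)^\perp .
\]
For $s=1$ the first relation follows from \eqref{bij}. If it holds for some $s<k$,
then $X_{-s-1-j}$ annihilates $Q^{s-1}_{j+1}\supset A^s_j\supset Q^s_j$. If it
annihilated $A^{s+1}_j$ too, it would annihilate $Q^s_{j+1}$ and hence $A^s_{j+1}$,
which it does not. This proves the first relation. The second is symmetric,
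starting from $s=k$.

Thus $X_{-s-1-j}$ and $Y_{s-2-j}$ span $(A^s_j)^\perp$ modulo $(A^s_{j+1})^\perp$.
Hence $(A^s_j)^\perp=V_{-s-1-j,\,s-2-j}$, and adding one field gives the formula
for $(Q^s_j)^\perp$. In particular \eqref{inv} holds. The space
$G_0(A^s)=V_{-s,s-1}$ is not involutive, whereas $(A^s_0)^\perp$ stays involutive
when either $X_{-s}$ or $Y_{s-1}$ is added. This gives \eqref{noninv}. Finally,
$(Q^k_0)^\perp$ contains $(Q^0_k)^\perp$ but does not contain
$X_{-k}\in(Q^0_{k-1})^\perp$. \qed
\end{proof}

The spaces $V_{a,b}$ do not change if $X_0$ is replaced by
$\sum_{i\le0}\alpha_iX_i$ with $\alpha_0\ne0$, and the other $X_i$ are adjusted
accordingly. The same holds for $Y_0$. If $Q^0$ is affine, then
$[X_{-1},Y_0]\in V_{0,0}$. By \eqref{noninv} we may then rescale $Y_0$ so that
\begin{equation}
\label{norm}
[X_{-1},Y_0]\equiv X_0\pmod{V_{-1,0}} .
\end{equation}

\begin{lemma}[A zigzag with affine ends is long]
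\label{lem:long}
If $Q^0$ and $Q^k$ are affine, then $k\ge m-1$.
\end{lemma}

\begin{proof}
The hypothesis says that
\begin{equation}
\label{ends}
[V_{-1,-1},V_{0,0}]\subset V_{0,0},\qquad
[V_{-1-k,k-1},V_{-k,k}]\subset V_{-k,k}.
\end{equation}
Put $B_s=(-1)^{s-1}[X_{-s},Y_{s-1}]$. For $1\le s<k$, \eqref{inv} gives
$B_s-B_{s+1}=\pm\delta[X_{-1-s},Y_{s-1}]\in V_{-s,s}$. By \eqref{norm}, all $B_s$
are therefore congruent to $X_0$ modulo $V_{-1,k-1}$. By \eqref{ends} and
\eqref{noninv}, $B_k\equiv\mu Y_k$ modulo the same space, with $\mu\ne0$. Hence
\[
U:=V_{0,k}=V_{-1,k}=V_{0,k-1}.
\]
The following sum telescopes:
\[
kX_1\equiv\sum_{s=1}^k\delta B_s=[X_0,Y_0]+(-1)^{k-1}[X_{-k},Y_k]\pmod U .
\]
Now $X_0\in V_{-1,-1}+V_{-k,k}$ and $Y_0\in V_{0,0}\cap V_{-1-k,k-1}$. So
\eqref{ends} gives $[X_0,Y_0]\in U$, and symmetrically $[X_{-k},Y_k]\in U$. Thus
$X_1\in U$, and $U=V_{0,k-1}$ is $\delta$-invariant. By controllability
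$V_{-1,k}=\mathcal V$. As $V_{-1,-1}$ has codimension $m$, we get $m\le k+1$. \qed
\end{proof}

\begin{lemma}[A long zigzag forces flatness]
\label{lem:key}
If $Q^0$ is affine and $k\ge m-1$, a chain of descents leads from $Q^0$ to a model
without states.
\end{lemma}

\begin{proof}
Write $G_i=G_i(Q^0)=V_{i,i}$. If all $G_i$ are involutive, Lemma~\ref{lem:desc}
applies. Otherwise let $G_r$ be the first that is not. The sequence grows strictly
until it reaches $\mathcal V$, and $\dim G_0/G_{-1}=2$. Hence $r\le m-3\le k-2$. We
verify the remaining hypotheses of Lemma~\ref{lem:desc}.

\smallskip
\emph{Step 1: leading terms.} Put $Z_{l,j}=(-1)^{j-l}[X_{l-j-1},Y_j]$. Since
$\delta$ is a derivation,
\begin{equation}
\label{pascal}
Z_{l,j}=\delta Z_{l-1,j-1}+Z_{l,j-1}.
\end{equation}
By \eqref{inv}, $Z_{-1,j}\in V_{-2-j,j}$ for $-1\le j<k$. Also
$Z_{j,j-1}=-[X_0,Y_{j-1}]\in G_{j-1}$ for $1\le j\le r$. Starting from
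\eqref{norm}, induction on $j$ gives
\begin{equation}
\label{lead}
Z_{l,j}\equiv\binom jlX_l\pmod{V_{l-1,j}}\qquad(0\le l\le r,\quad l\le j<k).
\end{equation}

\smallskip
\emph{Step 2: $G_{r-1}$ preserves $G_r$.} For $r=0$ this is the hypothesis. Let
$r\ge1$. The identity $[W,\delta W']=\delta[W,W']+[W',\delta W]$ shows that
$G_{r-2}$ preserves $G_r$. It also shows that $\beta(W,W')=[W,\delta W']\bmod G_r$
is a symmetric bilinear map on $G_{r-1}/G_{r-2}$. We must prove that $\beta=0$.

By \eqref{inv}, $[Y_{r-1},Y_r]\in G_r$, so $\beta(Y_{r-1},Y_{r-1})=0$. Bracketing
this relation with $X_{-1}\in G_{r-2}$ and using \eqref{lead} gives
$2\beta(X_{r-1},Y_{r-1})=0$. Bracketing the resulting relation
$[X_{r-1},Y_r]\in G_r$ with $X_{-1}$ gives $\beta(X_{r-1},X_{r-1})=0$.

We record three consequences. First, $\dim G_r/G_{r-1}=2$ because $G_r$ is not
involutive, so $\dim G_r/G_{-1}=2r+2$. Second, if $r\ge1$ then $[X_0,Y_r]\in G_r$,
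so \eqref{lead} also holds for $l=r+1$. Third, for $-1\le l\le r$ and $l\le j<k$,
\eqref{inv} and \eqref{lead} give
\begin{equation}
\label{pres}
[V_{l-j-1,j},Y_i]\subset V_{l,j}\quad(i\le j),\qquad
[X_{l-j-1},V_{l,j}]\subset V_{l,j}.
\end{equation}

It remains to show that $G_r$ has codimension one. Suppose instead that
$m\ge2r+4$. Then $k\ge2r+3$.

\smallskip
\emph{Step 3: general position.} This step is needed only for $r\ge1$. We claim
that
\begin{equation}
\label{gp}
Y_{j+1}\notin V_{l,j}\qquad(-1\le l\le j\le2r-1,\quad l+j\le2r+1).
\end{equation}
Otherwise $Z_{l+1,j+1}\in V_{l,j}$ by \eqref{pres}, and then $X_{l+1}\in V_{l,j}$
by \eqref{lead}. So $V_{l,j}$ is $\delta$-invariant and equals $\mathcal V$. This
gives $m\le l+j+2\le2r+3$, a contradiction.

Add a combination of the $X_i$, $i<0$, to $X_0$ so that
$Z_{0,2r-1}-X_0\in V_{-2r,2r-1}$. This is possible because such a change alters
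$Z_{0,j}$ only by an element of $V_{-2-j,j}$. By \eqref{pascal},
$Z_{0,j+1}-Z_{0,j}\in V_{-1-j,j+1}$. So $Z_{0,j}-X_0$ lies in
$V_{-1-j,2r-1}\cap V_{-1,j}$ for $0\le j\le 2r-1$, and \eqref{gp} with $l=-1$ gives
\begin{equation}
\label{row0}
Z_{0,j}-X_0\in V_{-1-j,j}\qquad(0\le j\le2r-1).
\end{equation}

\smallskip
\emph{Step 4: the induction.} Let $H_l=\langle X_0,\dots,X_{l-1}\rangle$, with
$H_l=0$ for $l\le0$. We prove, for $0\le l\le j$ and $l+j\le2r-1$,
\begin{gather}
Z_{l,j}-\binom jlX_l\in V_{l-j-1,j}+H_l,\label{A}\\
[X_l,Y_j]\in V_{l,j}.\label{C}
\end{gather}
Relation \eqref{A} is already known for $l=0$ by \eqref{row0} and for $l=j$ by
\eqref{lead}. It also holds for $l=-1$, with $\binom j{-1}=0$. Relation \eqref{C}
is known for $l=j<r$.

Assume both relations for all smaller values of $l+j$. We first derive an identity,
in which we also allow $(l,j)=(r,r)$. By \eqref{pascal} and the inductive
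hypothesis, there is a function $\gamma$ such that
\begin{align*}
Z_{l,j}&\in\tbinom jlX_l+\gamma X_{l-j}+V_{l-j-1,j}+H_l,\\
Z_{l,j+1}&\in\tbinom{j+1}lX_l+\gamma X_{l-j}+V_{l-j-1,j+1}+H_l .
\end{align*}
We take $\gamma=0$ if $l=0$ or $l=j$. By \eqref{inv} and \eqref{pres}, the field
$[X_{l-j-2},[Y_j,Y_{j+1}]]$ lies in $V_{l,j+1}$. The Jacobi identity therefore
gives
\[
[Z_{l-1,j},Y_{j+1}]\equiv[Z_{l,j+1},Y_j]\pmod{V_{l,j+1}} .
\]
By \eqref{inv}, \eqref{pres} and the inductive hypothesis, the two sides are
congruent respectively to
\[
\tbinom j{l-1}[X_{l-1},Y_{j+1}]\qquad\text{and}\qquad
\tbinom{j+1}l[X_l,Y_j]\pm\gamma Z_{l+1,j}.
\]
For $l\ge1$, applying $\delta$ to \eqref{C} at $(l-1,j)$ gives
\begin{equation}
\label{swap}
[X_{l-1},Y_{j+1}]\equiv-[X_l,Y_j]\pmod{V_{l,j+1}} .
\end{equation}
Together with \eqref{lead}, this yields
\begin{equation}
\label{J}
\Bigl(\tbinom j{l-1}+\tbinom{j+1}l\Bigr)[X_l,Y_j]
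\equiv\pm\gamma\tbinom j{l+1}X_{l+1}\pmod{V_{l,j+1}} .
\end{equation}
The coefficient on the left is positive.

Now fix $l+j\le2r-1$ and let $l$ increase from $0$. For $l=0$, \eqref{J} gives
\begin{equation}
\label{weak}
[X_l,Y_j]\in V_{l,j+1}.
\end{equation}
Suppose that \eqref{weak} holds for some $l<j$. By Step 2 and \eqref{gp}, the
fields $X_0,\dots,X_{l+1},Y_0,\dots,Y_{j+1}$ are independent modulo $G_{-1}$. So
\eqref{J} forces $\gamma=0$, which is \eqref{A}.

Next, $[X_l,Y_j]\in V_{l',j}$ with $l'=\min(l+2,j)$. If $j=l+1$, this holds because
$j\le r$ and $G_{j-1}$ preserves $G_j$. If $j\ge l+2$, it follows from \eqref{swap}
and \eqref{J} at $(l+1,j-1)$. Since $Y_{j+1}\notin V_{l',j}$ by \eqref{gp},
relation \eqref{weak} improves to \eqref{C}. If $j\ge l+2$, then \eqref{swap} now
gives \eqref{weak} at $(l+1,j-1)$. This completes the induction.

\smallskip
\emph{Step 5: conclusion.} Put $T=[X_r,Y_r]$. By Step 2, $T\notin G_r$. By
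\eqref{J} at $(r,r)$, $T\in V_{r,r+1}$. Hence
\[
E:=G_r+[G_r,G_r]=G_r+\langle T\rangle=V_{r,r+1}.
\]
The elements of $E$ that preserve $E$ form an involutive subspace. It contains
$G_{r-1}$ by Step 2, and $Y_r$ by \eqref{inv}. It therefore contains
$[X_{-1},Y_r]$, hence $X_r$ by \eqref{lead}, and hence $T$. So $E$ is involutive.

Modulo $E$ we have $X_{r+1}\equiv\delta Z_{r,r}=[X_0,Y_r]+[X_{-1},Y_{r+1}]\equiv0$.
Thus $\delta G_r\subset E$, and then $\delta T\in[E,E]\subset E$. By
controllability $E=\mathcal V$. So $G_r$ has codimension one, contrary to our
supposition. \qed
\end{proof}

By Lemma~\ref{lem:red}(iii), the zigzag in a ridge has affine ends.
Lemmas~\ref{lem:long} and~\ref{lem:key} give the following consequence.

\begin{corollary}[Ridges]
\label{cor:ridge}
If \eqref{zig} is the zigzag of a ridge, a chain of descents leads from $Q^0$ to a
model without states. In particular, the system is flat.
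\end{corollary}

We can now describe all equivalences.

\begin{theorem}[Factorization of equivalences]
\label{thm:factor}
Let \eqref{sys} be controllable and not decomposable, and let $R,S$ be two of its
models.
\begin{enumerate}
\item[(i)] There is a reduced chain from $R$ to $S$.
\item[(ii)] Every such chain consists of descents and links, followed by links and
ascents. No member has more than $\max(|R|,|S|)+1$ states.
\item[(iii)] If $R\neq S$ both have the least possible number of states, the chain
is a zigzag \eqref{zig}. Its number of links is the order of the passage from $R$
to $S$, and $Q^1,\dots,Q^{k-1}$ have doubly ruled velocity surfaces.
\end{enumerate}
\end{theorem}

\begin{proof}
All models have rank two, so a chain of least weight from $R$ to $S$ is reduced.
This proves (i).

Suppose that a reduced chain has two consecutive ascents and, later, two
consecutive descents. The closest such occurrences enclose a ridge, which
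Corollary~\ref{cor:ridge} excludes. Cut the chain just before its first ascent that
is not followed by a descent, if there is one. The first part consists of descents
and links. In the second part every descent is preceded by an ascent, so it
consists of links and ascents. The two parts have at most $|R|+1$ and $|S|+1$
states respectively. This proves (ii).

In (iii), minimality leaves only links. The order is given by
Lemma~\ref{lem:frame}, and $A^s\neq A^{s+1}$ give two rulings of $Q^s$. \qed
\end{proof}

If we ask only whether two systems are equivalent, decomposable systems need not be
excluded.

\begin{theorem}[One additional state suffices]
\label{thm:one}
Two controllable two-input systems, with $n$ and $n'$ states, are equivalent if and
only if a chain leads from the first to a model with the equations of the second,
through models with at most $\max(n,n')+1$ states.
\end{theorem}

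\begin{proof}
Only necessity needs proof. Consider a peak $Q\prec A\succ Q'$ of rank less than
two. Then $A$ reads $\dot y=g(t,y,w)$, $\dot w=v_1$, and
$Q_0=Q_0'=G_0(A)^\perp$. Both $Q$ and $Q'$ read $\dot y=g(t,y,w)$, with an idle
second control $v$ or $v'$. Substituting $v$ for $v'$ is a local automorphism of
the jet space taking $Q'$ to $Q$. Adding a suitable polynomial in $t$ to $v$ makes
the domains overlap. Applying this automorphism to the rest of the chain removes
the peak and does not change the equations of the last member.

It follows that a chain of least weight, among those ending at a model with
prescribed equations, is reduced. If the system is not flat, this chain has no
ridge, and the proof of Theorem~\ref{thm:factor}(ii) gives the bound.

If the system is flat, take a chain of least weight to a model without states. It
is reduced. It has no ridge, because Corollary~\ref{cor:ridge} would replace its
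part after $Q^0$ by a lighter one. So its members have at most $n+1$ states. Do the
same for the second system, and identify the two final models by a substitution as
above. \qed
\end{proof}

We turn to Herglotz equations with two degrees of freedom, now written $x$ and $y$.
Locally, these are exactly the systems with three states and rank two. Following
\cite{AP,Pomet97}, we also use the affine systems
\[
A_{\lambda,h}:\qquad \dot y=z\dot x+\lambda(t,x,y,z,w),\qquad
\dot z=w\dot x+h(t,x,y,z,w),
\]
with states $x,y,z,w$ and controls $\dot x,\dot w$. If $\lambda_w\ne0$, eliminating
$w$ gives a regular Herglotz equation $\Sigma_{\lambda,h}\prec A_{\lambda,h}$.

\begin{lemma}[Regular Herglotz equations]
\label{lem:herg}
A regular Herglotz equation $\Sigma$ is controllable, and the following are
equivalent: $\Sigma$ is flat; $\Sigma$ is decomposable; a zigzag joins $\Sigma$ to
an affine model.

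If $\Sigma$ is not flat, every model has at least three states. Moreover, every
affine model with four states and noninvolutive $\mathcal G$ then has the form
$A_{\lambda,h}$ with $\lambda_w\ne0$, and $\mathcal G$ determines the line field
$\partial_w$.
\end{lemma}

\begin{proof}
A finite-dimensional $D$-invariant subspace of $\Omega$ lies in
$\langle dz-L_{\dot x}dx-L_{\dot y}dy\rangle$. This line is invariant only if the
generalized Euler--Lagrange equations hold identically, which regularity excludes.

Flat systems are decomposable, and an affine model with three states implies
flatness by Lemma~\ref{lem:desc}. Suppose that $\Sigma$ is decomposable. If it is
flat, take the chain to a model without states from the last proof. Otherwise take
a chain of least weight to a model of rank less than two. In both cases the chain
is reduced, has no ridge, and ends with a descent. It begins with an ascent,
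because the velocity surfaces of $\Sigma$ are not cylinders. By
Lemma~\ref{lem:red}(iii) its last member is not in a link, so it ends with two
descents. Hence it has no two consecutive ascents, and it begins with a zigzag
followed by a descent. The end of this zigzag is affine, again by
Lemma~\ref{lem:red}(iii).

Now let $\Sigma$ be non-flat. All models have rank two, and one with two states
would be flat. Given an affine model as in the statement, put
$\mathcal G'=\mathcal G+[\mathcal G,\mathcal G]$. If $\mathcal G'$ had a first
integral $\varphi$, then $\dot\varphi=\psi$ would be a function of time and state.
The reduction along a line field in $\mathcal G$ annihilating $\psi$ would have the
planes $\dot\varphi=\psi$ as velocity surfaces, and $\Sigma$ would be flat. So
$\mathcal G$ is an Engel distribution. Engel's normal form \cite{EDS}, with $t$ as
a parameter, gives
$\mathcal G=\langle\partial_w,\ \partial_x+z\partial_y+w\partial_z\rangle$. Here
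$\partial_w$ spans the Cauchy characteristics of $\mathcal G'$. If $\lambda_w=0$,
the reduction along $\partial_w$ would be affine. \qed
\end{proof}

In particular, every regular non-flat Herglotz equation with ruled velocity
surfaces is a reduction of some $A_{\lambda,h}$: add the parameter of the ruling as
a state. To $A_{\lambda,h}$ we attach the parabolic equation
\begin{equation}
\label{pde}
y_t=\lambda(t,x,y,y_x,y_{xx}).
\end{equation}
Two sets of Engel coordinates differ by a time-dependent contact transformation of
$(x,y,z)$. Such a transformation preserves $dy-z\,dx-\lambda\,dt$ up to a factor,
and carries one equation \eqref{pde} to the other. It changes $w$ by a fractional
linear map and $\lambda$ by an affine map, with coefficients independent of $w$.

We call two systems $A_{\lambda,h}$ \emph{analytic continuations} of each other if
they are open pieces of one connected analytic affine system with an Engel control
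distribution. Whether $\lambda$ is fractional linear in $w$ is unchanged by contact
transformations and by analytic continuation.

\begin{definition}[Reflection]
\label{def:refl}
Let $p(t,x,q)$, $q\in\mathbb R^3$, be a family of solutions of \eqref{pde} with
$\Delta=\det(p_q,p_{qx},p_{qxx})\neq0$, and use $(x,q)$ as coordinates through
$(y,z,w)=(p,p_x,p_{xx})$. Suppose that:
\begin{enumerate}
\item[(i)] the components of $p_q$ satisfy a nontrivial homogeneous quadratic
relation with coefficients independent of $x$;
\item[(ii)] $(h-p_{tx})^3/\Delta$ is nonzero and independent of $x$.
\end{enumerate}
Then $A_{\lambda,\tilde h}$, with $\tilde h=2p_{tx}-h$, is a reflection of
$A_{\lambda,h}$.
\end{definition}

Condition (i) is W\"unschmann's classical condition on a three-parameter family of
plane curves.

\begin{theorem}[Invariance of the parabolic equation]
\label{thm:pde}
Suppose that $\lambda$ is not fractional linear in $w$. Then $A_{\lambda,h}$ is not
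flat, and it is equivalent to each of its reflections. Conversely, every system
$A_{\bar\lambda,\bar h}$ equivalent to it is obtained from it by finitely many
reflections, contact transformations and analytic continuations. Thus, up to the
last two operations, equation \eqref{pde} is invariant under equivalences of all
orders.
\end{theorem}

\begin{proof}
We examine the reductions $Q$ of $A_{\lambda,h}$. Recall that a doubly ruled
surface in $\mathbb R^3$ is a piece of a plane, a hyperbolic paraboloid or a
one-sheeted hyperboloid.

First let $Q$ be the reduction along $\partial_w$. In the coordinates
$(\dot x,\Lambda,\dot z)$, with $\Lambda=\dot y-z\dot x$, its velocity surface
consists of lines of slope $w$ in the planes $\Lambda=\lambda$. It is not a plane.
A quadric containing it contains the common line at infinity of these planes. Its
equation is therefore $\Lambda\ell_1+\ell_2=0$ with $\ell_1,\ell_2$ affine, which
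would make $w$ fractional linear in $\lambda$. So $Q$ is not doubly ruled.

The integral curves of any other line field in $\mathcal G$ are the $2$-jets of a
family $y=p(t,x,q)$ with $\Delta\neq0$. The state of $Q$ is then $q$. With
$\omega=p_q$, its velocity surface is the union of the lines
\[
\ell_x=\{v:\ \omega v=\lambda-p_t,\quad \omega_xv=h-p_{tx}\}.
\]
Their directions $\omega\times\omega_x$ sweep out a cone with the nonconstant
tangent planes $\ker\omega$. So the surface is neither a plane nor a paraboloid.

Suppose that it is a hyperboloid. A time-dependent change of $q$ moves its centre
to $v=0$, and its equation becomes $g(v,v)=1$. The plane through $\ell_x$ parallel
to $\ker\omega$ is the tangent plane at the point at infinity of $\ell_x$, so it
contains the centre. Hence $p_t=\lambda$. Moreover $g^*(\omega,\omega)=0$ for the
dual form $g^*$, which is (i).

Given any relation $g^*(\omega,\omega)=0$ as in (i), the form $g^*$ is
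nondegenerate because $\Delta\ne0$. Put $\rho=g^*(\omega_x,\omega_x)$. The Gram
determinant of $\omega,\omega_x,\omega_{xx}$ gives $\rho^3=-\Delta^2\det g^*$. When
$p_t=\lambda$, we have $g(v,v)=(h-p_{tx})^2/\rho$ on $\ell_x$. This is a nonzero
constant exactly when (ii) holds. So the doubly ruled reductions are exactly those
given by Definition~\ref{def:refl}.

The lines $-\ell_x$ belong to the second ruling, and they are the lines obtained
from $A_{\lambda,\tilde h}$. Since $\ell_x$ meets $-\ell_{x'}$ for $x'\neq x$ near
$x$, the two systems have a common reduction and are equivalent. The bundle of all
lines of the second ruling is a connected analytic affine system with an Engel
control distribution, and $A_{\lambda,\tilde h}$ is an open piece of it.

We have shown that no reduction $Q$ is affine, and that every other affine
prolongation of $Q$ is an analytic continuation of a reflection. Such a system
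again satisfies the hypothesis of the theorem. By induction, every peak of a zigzag
starting at $\Sigma_{\lambda,h}$ arises by the stated operations, and the zigzag
never reaches an affine model. By Lemma~\ref{lem:herg} the system is neither flat
nor decomposable.

Finally, a reduction of $A_{\bar\lambda,\bar h}$ has three states. By
Theorem~\ref{thm:factor}(iii) it equals $\Sigma_{\lambda,h}$ or is joined to it by
a zigzag. Its affine prolongation $A_{\bar\lambda,\bar h}$ therefore arises in the
same way. \qed
\end{proof}

For example, consider the ruled Herglotz equations
\begin{equation}
\label{family}
\dot z=(\dot y-z\dot x)^{\nu}\,\dot x+h(t,x,y,z,\dot y-z\dot x),\qquad \nu>1,
\end{equation}
on $\dot y-z\dot x>0$. Here $w=\lambda^\nu$, and the Schwarzian derivative of $w$
with respect to $\lambda$ is $\mathcal S=(1-\nu^2)/(2\lambda^2)$. The constant
$\mathcal S^3/\mathcal S_\lambda^2=(1-\nu^2)/8$ is unchanged by the three
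operations. So equations \eqref{family} with different exponents are never
equivalent, whatever their functions $h$.

We now answer the question about symmetries.

\begin{definition}[Symmetry group of bounded order]
A symmetry group of bounded order of \eqref{sys} is a local action $\phi_g$ of a
Lie group on an open part of the jet space with the following properties. Each
$\phi_g$ takes jets of trajectories to jets of trajectories and acts on time by
$t\mapsto a(g)t+b(g)$. The transformed states and controls are analytic functions
of $g$ and of a fixed finite set of coordinates.
\end{definition}

\begin{theorem}[Reduction to point symmetries]
\label{thm:sym}
Let \eqref{sys} be controllable and not decomposable. Every symmetry group of
bounded order acts by point transformations on time and on the states of some model
with at most $n+1$ states.

For a regular non-flat Herglotz equation with two degrees of freedom, this model
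can be taken to be again a Herglotz equation with two degrees of freedom.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the given model. Call a model $R$ invariant if the generators $\xi$
of the action preserve $R_0$. This means that they act on $t$ and on the states of
$R$ as ordinary vector fields. Then $\phi_g^*R=R$ for $g$ near the identity.

We first construct an invariant model, in analogy with Weil's regularization of
birational actions \cite{Weil}. Let $E$ be spanned by the differentials of all
functions $\xi_1\cdots\xi_i\varphi$, where $i\ge0$ and $\varphi$ is a state or a
control of $\Sigma$. These functions are derivatives of $\varphi\circ\phi_g$ with
respect to $g$ at the identity, so $E$ is finite-dimensional. Since $[\xi,D]$ is a
constant multiple of $D$, the generators preserve every $E^{(j)}$.
Lemma~\ref{lem:chain} gives an invariant model.

Among all chains from an invariant model $R$ to $\Sigma$, choose one of least
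weight. It is reduced. If it has a single member, we are done. Otherwise its second
member $R'$ is not invariant. If $R\succ R'$, then $G_0(R)$ is not involutive,
since otherwise the invariant model $R^-$ could replace $R$.

Choose $g$ with $\phi_g^*R'\neq R'$, so close to the identity that the chain and
its image are defined on a common open set. Joined at $R$, they form a reduced
chain from $\Sigma$ to $\phi_g^*\Sigma$. By Theorem~\ref{thm:factor}(ii), its
members have at most $n+1$ states. So $|R|\le n+1$, and in case of equality $R$ is
the middle of a link.

For a Herglotz equation, Lemma~\ref{lem:herg} shows that the above applies and that
$|R|$ is three or four. In the second case $R=A_{\lambda,h}$. The action preserves
$\mathcal G$, hence the line field $\partial_w$, and so $\Sigma_{\lambda,h}$ is
invariant. \qed
\end{proof}

The change of model cannot be omitted, and no bound on the order holds in the
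original variables.

\begin{theorem}[Symmetries of arbitrarily high order]
\label{thm:ex}
The Herglotz equation
\[
\Sigma:\qquad\dot z=(\dot y-z\dot x)^3\,\dot x
\]
is regular and not flat on $\dot y\ne z\dot x$. For every $k\ge1$ it has a
one-parameter group $\phi_\varepsilon$ of rational time-preserving symmetries such
that $\phi_\varepsilon$ has order exactly $2k+1$ for all $\varepsilon\neq0$.
\end{theorem}

\begin{proof}
We have $\Sigma=\Sigma_{\lambda,0}$ with $w=\lambda^3$, so Theorem~\ref{thm:pde}
gives the first assertion. Let $A=A_{\lambda,0}$, with states $x,y,z,\lambda$, and
put
\[
a=x+\frac{2z}{\lambda^3},\qquad b=y-\frac{2z^2}{\lambda^3},\qquad
c=-\frac{2z}{\lambda^2}.
\]
From $\dot y=z\dot x+\lambda$ and $\dot z=\lambda^3\dot x$ we obtain
$2\lambda\dot a=-3\dot c$ and $\dot b=\lambda-z\dot a$. Hence $a,b,c$ are the
states of a reduction of $A$, namely
\[
Q:\qquad 8\dot a\dot b=9c\dot c^2-12\dot c .
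\]
The states of $A$ are recovered rationally from $\lambda=-3\dot c/(2\dot a)$ and
$z=-c\lambda^2/2$. Clearly $Q\neq\Sigma$.

Consider the following automorphisms of the differential field of rational
functions on the jet space:
\[
\iota:(a,b,c)\mapsto(b,a,c),\qquad
\tau_\varepsilon:(x,y,z,\lambda)\mapsto(x,\,y+\varepsilon x,\,z+\varepsilon,\,\lambda).
\]
The involution $\iota$ fixes $Q$. It moves $A$, since it replaces the added state
$\dot c/\dot a$ by $\dot c/\dot b$. The map $\tau_\varepsilon$ fixes $A$. For
$\varepsilon\ne0$ it moves $Q$, since
$\tau_\varepsilon c=c-2\varepsilon/\lambda^2$.

Let $\sigma=\iota\tau_{\varepsilon_1}\iota\cdots\tau_{\varepsilon_{N-1}}\iota$ with
all $\varepsilon_i\ne0$, and let
$\sigma_i=\iota\tau_{\varepsilon_1}\cdots\iota\tau_{\varepsilon_i}$. By the
preceding paragraph,
\[
\Sigma\prec A\succ Q\prec\sigma_1A\succ\sigma_1Q\prec\dots
\succ\sigma_{N-1}Q\prec\sigma A\succ\sigma\Sigma
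\]
is a zigzag with $N+1$ links. By Lemma~\ref{lem:frame}, $\sigma$ has order $N+1$.
Now take $\phi_\varepsilon=\theta\tau_\varepsilon\theta^{-1}$ with
$\theta=\iota(\tau_1\iota)^{k-1}$. For $\varepsilon\neq0$ this is such a word, with
$N=2k$. \qed
\end{proof}


\section{Conclusion}
\label{sec:conc}

Viewing Herglotz's equation as a control system, as in \cite{SMT}, turns the study
of its velocity-dependent symmetries into a problem of dynamic equivalence. The
closest earlier result is Pomet's theorem \cite{Pomet09}, by which a non-static
equivalence between systems of equal dimension requires both to be ruled. For
analytic controllable systems with two controls, at generic points, we go beyond it
in three respects:
(i) we describe the equivalences themselves, and reduce the equivalence problem to
chains with at most one additional state;
(ii) we obtain invariants of all orders that separate ruled systems, such as the
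equations \eqref{family}, which for $\nu=2$ and $h=y$ include the test example of
\cite{AP,Pomet09};
(iii) we show that for a regular non-flat Herglotz equation each symmetry group of
bounded order consists of point symmetries in suitable variables, although no fixed
order in \eqref{noether} includes the generators of all such groups in the given
variables of every such equation unless their transformations are allowed to have
arbitrarily high order.

We have not bounded the number of links needed to join two equivalent systems, so
Theorem~\ref{thm:one} is not a finite test. Singular points, general changes of
time, and three or more degrees of freedom are not treated here.


\end{document}
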